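\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pp}{\partial}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Mass Balance Proof of Monotone Ordering\\
for Classical Solutions of\\ Nonlinear Parabolic PDE on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the monotone ordering theorem of Misra, Vuffray,
Zlotnik and Chertkov for dissipative flows on finite metric graphs. The theorem
compares two solutions that share their edge laws and their increasing vertex
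compatibility functions. If the densities start in order, and at each vertex
either the injections or the nodal densities remain in that order, then the
densities remain in order on every edge. We show that the total mass by which
the lower solution exceeds the upper one cannot grow. This requires only that
the solutions be continuously differentiable and that the dissipation function
be nondecreasing in the density gradient. The proof uses no perturbed system,
no first crossing point, no second derivative and no regularity of the
dissipation function. It also yields an $L^1$ stability estimate and a
sufficient condition for nodal monitoring to keep densities within bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamical systems that preserve an ordering of their states have a long history
in the theory of ordinary differential equations \cite{kamke,hirsch} and in
control \cite{angeli}. For flows on networks, order preservation reduces a
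continuum of uncertain scenarios to two extreme ones. This has been exploited
for steady gas flows \cite{vuffray} and for spatially discretized transient
flows \cite{zlotnik}.

Misra, Vuffray, Zlotnik and Chertkov \cite{mvzc} established the property for
the underlying system of partial differential equations (PDEs), with a general
dissipation function on each edge and nonlinear compatibility functions at the
vertices. The result appears again, with steady-state and discrete
counterparts, in \cite{mvz}. The proof in \cite{mvzc} perturbs the equation and
the initial data, and studies the first point where two solutions cross. It
excludes such a point inside an edge by comparing second derivatives, and at a
vertex by a further case analysis. The perturbation is then removed by means of
an assumed stability property. Pointwise comparison arguments for other
quasilinear equations on networks can be found in \cite{ohavi}.

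A different tradition obtains order from estimates in $L^1$. Crandall and
Tartar \cite{crandall} related the two notions for maps that conserve mass, and
Como, Lovisari and Savla \cite{como} proved an $\ell^1$ contraction principle
for flow networks with finitely many state variables. For nonlinear parabolic
equations on Euclidean domains, see \cite{bamberger,alt,benilan}. The closest
work of this kind that we know on graphs is that of Maz\'on and Toledo
\cite{mazon}. They treat weak solutions of
$\pp_t\gamma_e(u)=\Delta_{p_e}u+g$, with $u$ continuous at the vertices, and
they bound the positive part of a difference by testing the associated elliptic
problem with a truncation \cite[Theorem~3.8]{mazon}. That computation does not
apply as it stands to the model of \cite{mvzc}. There the flow depends in an
arbitrary way on the density, so the term discarded after integration by parts
has no sign, and the truncated density difference is discontinuous at the
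vertices.

In this paper we prove the full theorem of \cite{mvzc} by a direct mass
balance. We integrate the continuity equation over the set where the two
densities are in the wrong order. At a boundary point of this set inside an
edge the densities are equal, so the dependence of the flow on the density
plays no role, and monotonicity in the gradient makes the flow difference point
outward. At the vertices, the flow differences add up to differences of
injections. The device of splitting a line into intervals on which a difference
of solutions has one sign is classical. We take it from Quinn's proof of $L^1$
contraction for scalar conservation laws \cite{quinn} (see also \cite{lax}),
and Lemma~\ref{lem:edge} below is a one-dimensional inequality of Kato type
\cite{kato}. Our contribution is to observe that this device, together with
the vertex balance law, proves the whole theorem under weaker hypotheses.

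Section~\ref{sec:model} describes the model and states the theorem.
Section~\ref{sec:proof} contains the proof, which relies on none of the works
cited above. Section~\ref{sec:app} draws consequences for robust control and
monitoring, and Section~\ref{sec:conc} concludes.

\section{Dissipative Flow Systems on Metric Graphs}\label{sec:model}

Let $(\cV,\cE)$ be a finite directed graph in which each edge $(i,j)$ is
identified with an interval $I_{ij}=[0,L_{ij}]$, where $0<L_{ij}<\infty$. The
edge carries a density $\rho_{ij}(t,x)\ge0$ and a flow $\phi_{ij}(t,x)$ for
$t\in[0,T]$. They obey the continuity and dissipation equations
\begin{align}
\pp_t\rho_{ij}+\pp_x\phi_{ij}&=0, \label{eq:cont}\\
\phi_{ij}+f_{ij}(t,\rho_{ij},\pp_x\rho_{ij})&=0. \label{eq:diss}
\end{align}
An underline denotes the value of an edge quantity at $x=0$, and an overline
its value at $x=L_{ij}$. Each vertex $j$ has a nodal density $\rho_j(t)\ge0$
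and an injection $q_j(t)$. The edges are coupled by the balance law
\begin{equation}\label{eq:bal}
\sum_{k:\,(j,k)\in\cE}\underline{\phi}_{jk}(t)
-\sum_{i:\,(i,j)\in\cE}\overline{\phi}_{ij}(t)=q_j(t),\qquad j\in\cV,
\end{equation}
and by the compatibility conditions
\begin{equation}\label{eq:comp}
\underline{\rho}_{ij}(t)=\underline{\alpha}_{ij}(t,\rho_i(t)),\qquad
\overline{\rho}_{ij}(t)=\overline{\alpha}_{ij}(t,\rho_j(t)),
\qquad (i,j)\in\cE,
\end{equation}
in which $\underline{\alpha}_{ij}$ and $\overline{\alpha}_{ij}$ are given
functions. We compare two solutions of \eqref{eq:cont}--\eqref{eq:comp}, marked
by superscripts $(1)$ and $(2)$. They have the same functions $f_{ij}$,
$\underline{\alpha}_{ij}$ and $\overline{\alpha}_{ij}$, but their initial data
and injections may differ.

\begin{assumption}\label{assume}
The following hold for every $(i,j)\in\cE$.
\begin{itemize}
\item[(i)] \emph{Regularity:} for both solutions, $\rho_{ij}$ and $\phi_{ij}$
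belong to $C^1([0,T]\times I_{ij})$.
\item[(ii)] \emph{Dissipation:} $f_{ij}(t,u,v)$ is nondecreasing in $v$.
\item[(iii)] \emph{Compatibility:} $\underline{\alpha}_{ij}(t,\cdot)$ and
$\overline{\alpha}_{ij}(t,\cdot)$ are strictly increasing on $[0,\infty)$ for
each $t$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{assume} hold and let $t_0\in[0,T]$. Suppose that
$\rho^{(1)}_{ij}(0,\cdot)\ge\rho^{(2)}_{ij}(0,\cdot)$ on every edge, and that
for each $j\in\cV$ and each $t\in[0,t_0]$,
\begin{equation}\label{eq:hyp}
q_j^{(1)}(t)\ge q_j^{(2)}(t)\qquad\text{or}\qquad
\rho_j^{(1)}(t)\ge\rho_j^{(2)}(t).
\end{equation}
Then $\rho^{(1)}_{ij}(t,x)\ge\rho^{(2)}_{ij}(t,x)$ for all $(i,j)\in\cE$,
$x\in I_{ij}$ and $t\in[0,t_0]$.
\end{theorem}

Theorem~1 of \cite{mvzc} is the case in which the first alternative in
\eqref{eq:hyp} holds on a fixed set $\cS\subseteq\cV$ and the second holds on
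$\cV\setminus\cS$. Its hypotheses imply Assumption~\ref{assume}: the solutions
there are $C^2$, the functions $f_{ij}$ are strictly increasing in $v$, and the
compatibility functions are continuous on $[0,\infty)$ and increasing on
$(0,\infty)$. The last condition is meant strictly, as the proof of Lemma~2 in
\cite{mvzc} specifies, but Remark~\ref{rem:weak} covers the nonstrict reading
too. We do not need the uniqueness and stability assumptions of that paper.

Theorem~\ref{thm} also shows that order is first lost at a vertex. If initially
ordered densities are out of order somewhere at time $t$, then at some time
$s\le t$ both inequalities in \eqref{eq:hyp} fail at one and the same vertex.

\section{Proof of the Ordering Theorem}\label{sec:proof}

\subsection{Excess Mass}

On each edge put $w_{ij}=\rho^{(2)}_{ij}-\rho^{(1)}_{ij}$ and
$\psi_{ij}=\phi^{(2)}_{ij}-\phi^{(1)}_{ij}$. We write $r^+=\max(r,0)$, and
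$\one[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise.

\begin{definition}
The excess mass at time $t$ is
\[
M(t)=\sum_{(i,j)\in\cE}\int_0^{L_{ij}}w_{ij}(t,x)^+\,dx .
\]
The places where the order is violated are recorded by
\[
P_{ij}(t)=\{x\in(0,L_{ij}):w_{ij}(t,x)>0\},\qquad
\theta_j(t)=\one\big[\rho_j^{(2)}(t)>\rho_j^{(1)}(t)\big].
\]
\end{definition}

Since the $w_{ij}$ are continuous, the densities are in the desired order at
time $t$ exactly when $M(t)=0$.

\subsection{Two Lemmas}

Both lemmas are stated under Assumption~\ref{assume}. The first is the mass
balance on one edge, and the second is the usual chain rule for positive parts.

\begin{lemma}\label{lem:edge}
For every $(i,j)\in\cE$ and $t\in[0,T]$,
\[
\int_{P_{ij}(t)}\pp_tw_{ij}\,dx\;\le\;
\theta_i(t)\,\underline{\psi}_{ij}(t)-\theta_j(t)\,\overline{\psi}_{ij}(t).
\]
\end{lemma}

\begin{lemma}\label{lem:time}
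For $0\le s\le t\le T$,
\[
M(t)-M(s)=\int_s^t\sum_{(i,j)\in\cE}\int_{P_{ij}(\tau)}
\pp_tw_{ij}(\tau,x)\,dx\,d\tau .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Fix $t$ and the edge, and omit them from the notation. At a zero of $w$ the two
densities have a common value $u$, and \eqref{eq:diss} reads
$\psi=f(t,u,\pp_x\rho^{(1)})-f(t,u,\pp_x\rho^{(2)})$. By
Assumption~\ref{assume}(ii), at such a point
\begin{equation}\label{eq:sign}
\pp_xw\ge0\ \Longrightarrow\ \psi\le0,\qquad
\pp_xw\le0\ \Longrightarrow\ \psi\ge0 .
\end{equation}
The open set $P$ is the disjoint union of its at most countably many component
intervals. Let $(a,b)$ be one of them, so that $w(a),w(b)\ge0$. If $w(a)=0$
then $\pp_xw(a)\ge0$, and hence $\psi(a)\le0$. If $w(b)=0$ then
$\pp_xw(b)\le0$, and hence $\psi(b)\ge0$. With \eqref{eq:cont} this gives
\begin{equation}\label{eq:interval}
\int_a^b\pp_tw\,dx=\psi(a)-\psi(b)\le
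\one[w(a)>0]\,\psi(a)-\one[w(b)>0]\,\psi(b).
\end{equation}
Now sum over the components, which is legitimate because $\pp_tw$ is bounded.
An endpoint at which $w>0$ must be $0$ or $L$, and each of these two points is
an endpoint of exactly one component when $w>0$ there. The right-hand sides
therefore add up to $\one[w(0)>0]\,\psi(0)-\one[w(L)>0]\,\psi(L)$. By
\eqref{eq:comp} and Assumption~\ref{assume}(iii), the two indicators are
$\theta_i$ and $\theta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
For fixed $x$, the function $\tau\mapsto w_{ij}(\tau,x)^+$ is Lipschitz, so it
is the integral of its derivative, which exists almost everywhere. Where
$w_{ij}>0$, this derivative is $\pp_tw_{ij}$. Elsewhere in $(0,T)$ the function
is at a minimum, so the derivative is zero if it exists. Integrate over $x$,
apply Fubini's theorem, and sum over the edges.
\end{proof}

\subsection{Completion of the Proof}

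\begin{proof}[Proof of Theorem~\ref{thm}]
Sum Lemma~\ref{lem:edge} over the edges, group the terms by vertex, and apply
\eqref{eq:bal} to both solutions:
\begin{align}
\sum_{(i,j)\in\cE}\int_{P_{ij}}\pp_tw_{ij}\,dx
&\le\sum_{j\in\cV}\theta_j\Big(\sum_{k:\,(j,k)\in\cE}\underline{\psi}_{jk}
-\sum_{i:\,(i,j)\in\cE}\overline{\psi}_{ij}\Big)\nonumber\\
&=\sum_{j\in\cV}\theta_j\big(q_j^{(2)}-q_j^{(1)}\big).\label{eq:main}
\end{align}
By \eqref{eq:hyp}, every term of the last sum is nonpositive on $[0,t_0]$. So
$M$ is nonincreasing there by Lemma~\ref{lem:time}. Since $M(0)=0$ and
$M\ge0$, we conclude that $M=0$ on $[0,t_0]$.
\end{proof}

\begin{remark}\label{rem:weak}
Lemma~\ref{lem:edge}, and with it Theorem~\ref{thm}, remains true when the
compatibility functions are only nondecreasing. At $x=0$, the one new case in
the proof of the lemma is $\theta_i=1$ with $w(0)=0$, and we must justify the
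extra term $\psi(0)$ in the bound. If $\psi(0)\ge0$, adding it only weakens the
bound. If $\psi(0)<0$, then $\pp_xw(0)>0$ by \eqref{eq:sign}. In that case $0$
is the left endpoint of a component, and we keep the term $\psi(0)$ in
\eqref{eq:interval} instead of discarding it. The end $x=L$ is symmetric.
\end{remark}

\section{Discussion and Applications}\label{sec:app}

The proof never differentiates $f_{ij}$, which matters for gas pipelines. The
friction-dominated law $\kappa\rho\,\pp_x\rho=-\phi|\phi|$ with $\kappa>0$
(see, e.g., \cite{egger}) corresponds to
$f(t,u,v)=\operatorname{sgn}(v)\sqrt{\kappa u|v|}$. For $u>0$ this function is
not differentiable at $v=0$, where the flow stops or reverses, but it satisfies
Assumption~\ref{assume}(ii). We now revisit the two applications proposed in
\cite{mvzc}.

\subsection{Stability of Robust Control Bounds}

Fix the initial densities and the compatibility functions, which serve as the
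controls. By Theorem~\ref{thm}, a $C^1$ solution whose injections satisfy
$q^{(2)}\le q\le q^{(1)}$ has its density between $\rho^{(2)}$ and
$\rho^{(1)}$. Upper and lower density limits thus need to be checked in these
two scenarios only, as observed in \cite{mvzc}. Inequality \eqref{eq:main} also
measures the effect of injections that leave the envelope. The resulting
estimate is an analogue of \cite[Theorem~3.8]{mazon}.

\begin{corollary}[Stability]\label{cor:stab}
Under Assumption~\ref{assume}, and with no ordering of the data,
\[
M(t)\le M(0)+\int_0^t\sum_{j\in\cV}\big(q_j^{(2)}(s)-q_j^{(1)}(s)\big)^+ds,
\qquad t\in[0,T].
\]
The same inequality holds with absolute values in place of the positive parts,
both in $M$ and on the right.
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:main} used no ordering, and its right-hand side is
at most $\sum_j(q_j^{(2)}-q_j^{(1)})^+$. Apply Lemma~\ref{lem:time}. For the
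second claim, exchange the two solutions and add the two inequalities.
\end{proof}

In particular, the edge densities and flows of a $C^1$ solution are determined
by the initial densities and the injections.

\subsection{Nodal Monitoring with Switching}

The monitoring policy of \cite{mvzc} resets the injection at a vertex when the
density there meets one of the two extreme profiles. A reset can destroy
smoothness at the instant when it occurs, so we allow a finite set
$F\subset[0,T]$ of exceptional times.

\begin{corollary}[Nodal monitoring]
Let Assumption~\ref{assume}(ii)--(iii) hold. Let $\rho^{(1)}$, $\rho^{(2)}$ and
$\rho$ be densities that are continuous on each $[0,T]\times I_{ij}$. Suppose
that, together with their flows, they are $C^1$ solutions of
\eqref{eq:cont}--\eqref{eq:comp} on every compact subinterval of
$[0,T]\setminus F$, with injections $q^{(1)}$, $q^{(2)}$ and $q$. Suppose also
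that at all vertices $j$ and all times outside $F$,
\[
\rho_j>\rho_j^{(1)}\ \Longrightarrow\ q_j\le q_j^{(1)},\qquad
\rho_j<\rho_j^{(2)}\ \Longrightarrow\ q_j\ge q_j^{(2)}.
\]
If $\rho^{(2)}_{ij}\le\rho_{ij}\le\rho^{(1)}_{ij}$ on every edge at $t=0$, then
the same holds for all $t\in[0,T]$.
\end{corollary}

\begin{proof}
The two implications are condition \eqref{eq:hyp} for the pairs
$(\rho^{(1)},\rho)$ and $(\rho,\rho^{(2)})$. By \eqref{eq:main} and
Lemma~\ref{lem:time}, the excess mass of each pair is nonincreasing on every
compact subinterval of $[0,T]\setminus F$. It is continuous on $[0,T]$ and
vanishes at $t=0$, so it vanishes throughout.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $C^1$ solutions on a finite graph, the ordering theorem of \cite{mvzc}
follows from a single mass balance. Monotonicity in the gradient fixes the sign
of the flow difference where the densities agree, increasing compatibility
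functions make all edges at a vertex agree on the order, and the balance law
converts the remaining terms into injections. The alternative that holds at a
vertex may change with time, and the dissipation function needs no regularity.
As in \cite{mvzc}, the solutions are taken as given; we have not addressed
their existence.

\begin{thebibliography}{99}

\bibitem{kamke} E.~Kamke. Zur Theorie der Systeme gew\"ohnlicher
Differentialgleichungen II. \emph{Acta Math.} 58:57--85, 1932.

\bibitem{hirsch} M.~W. Hirsch. Systems of differential equations that are
competitive or cooperative II: Convergence almost everywhere.
\emph{SIAM J. Math. Anal.} 16:423--439, 1985.

\bibitem{angeli} D.~Angeli and E.~D. Sontag. Monotone control systems.
\emph{IEEE Trans. Automat. Control} 48:1684--1698, 2003.

\bibitem{vuffray} M.~Vuffray, S.~Misra and M.~Chertkov. Monotonicity of
dissipative flow networks renders robust maximum profit problem tractable:
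General analysis and application to natural gas flows. In \emph{Proc. 54th IEEE
Conference on Decision and Control}, 2015.

\bibitem{zlotnik} A.~Zlotnik, S.~Misra, M.~Vuffray and M.~Chertkov.
Monotonicity of actuated flows on dissipative transport networks.
arXiv:1511.07585, 2015.

\bibitem{mvzc} S.~Misra, M.~Vuffray, A.~Zlotnik and M.~Chertkov. Monotone order
properties for control of nonlinear parabolic PDE on graphs.
arXiv:1601.05102, 2016.

\bibitem{mvz} S.~Misra, M.~Vuffray and A.~Zlotnik. Monotonicity properties of
physical network flows and application to robust optimal allocation.
arXiv:2007.10271, 2020.

\bibitem{ohavi} I.~Ohavi. Quasi linear parabolic PDE posed on a network with
non linear Neumann boundary condition at vertices. arXiv:1807.04032, 2018.

\bibitem{crandall} M.~G. Crandall and L.~Tartar. Some relations between
nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}
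78:385--390, 1980.

\bibitem{como} G.~Como, E.~Lovisari and K.~Savla. Throughput optimality and
overload behavior of dynamical flow networks under monotone distributed
routing. arXiv:1308.1993, 2013.

\bibitem{bamberger} A.~Bamberger. \'Etude d'une \'equation doublement non
lin\'eaire. \emph{J. Funct. Anal.} 24:148--155, 1977.

\bibitem{alt} H.~W. Alt and S.~Luckhaus. Quasilinear elliptic-parabolic
differential equations. \emph{Math. Z.} 183:311--341, 1983.

\bibitem{benilan} P.~B\'enilan and H.~Tour\'e. Sur l'\'equation g\'en\'erale
$u_t=a(\cdot,u,\varphi(\cdot,u)_x)_x+v$ dans $L^1$: II. Le probl\`eme
d'\'evolution. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}
12:727--761, 1995.

\bibitem{mazon} J.~M. Maz\'on and J.~Toledo. Doubly nonlinear diffusion
equations on metric graphs. arXiv:2604.12589, 2026.

\bibitem{quinn} B.~K. Quinn. Solutions with shocks: An example of an
$L_1$-contractive semigroup. \emph{Comm. Pure Appl. Math.} 24:125--132, 1971.

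\bibitem{lax} P.~D. Lax. \emph{Hyperbolic Systems of Conservation Laws and the
Mathematical Theory of Shock Waves}. SIAM, 1973.

\bibitem{kato} T.~Kato. Schr\"odinger operators with singular potentials.
\emph{Israel J. Math.} 13:135--148, 1972.

\bibitem{egger} H.~Egger and J.~Giesselmann. Regularity and long time behavior
of a doubly nonlinear parabolic problem and its discretization.
arXiv:2305.18886, 2023.

\end{thebibliography}

\end{document}
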